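\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\gn}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Measure Concentration of Hidden Markov Processes\\ without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a quadratic form of Kontorovich's (2006) mixing bound for hidden Markov processes. Let the underlying chain have contraction coefficients at most $\theta<1$. If the emission laws overlap uniformly and satisfy Talagrand's inequality $T_2$ with a common constant, then the process satisfies $T_2$ with a constant independent of its length. For a bounded signal in Gaussian noise of any positive variance, all Euclidean Lipschitz functions therefore concentrate, convex or not. For arbitrary emissions in a countable set, we obtain an Efron--Stein inequality and a Gaussian tail bound in terms of changes of two adjacent coordinates; single coordinates do not suffice once $\theta\ge1/2$. In all three inequalities the optimal constant is $\exp\Theta(\log^2\frac1{1-\theta})$ as $\theta\to1$.
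\end{abstract}

\section{Introduction}
\label{sec:intro}
A standard way to prove concentration for a dependent process $(X_i)_{1\le i\le n}$, $X_i\in\X$, is to bound its mixing coefficients
\[
\bar\eta_{ij}=\sup_{y,w,w'}\TV{\calL(X_j^n\gn X_1^{i-1}=y,X_i=w)-\calL(X_j^n\gn X_1^{i-1}=y,X_i=w')},
\]
where $X_j^n=(X_j,\ldots,X_n)$. For a hidden Markov process whose underlying chain has contraction coefficients $\theta_k$, Kontorovich~\cite{kont06} proved that
\begin{equation}
\label{eq:kont}
\bar\eta_{ij}\le\theta_i\theta_{i+1}\cdots\theta_{j-1}.
\end{equation}
Suppose that $\theta_k\le\theta<1$. Together with the inequality of Kontorovich and Ramanan~\cite{kontram}, which builds on Marton~\cite{marton}, this gives
\begin{equation}
\label{eq:ham}
\pr{|f(X)-\E f(X)|>u}\le2\exp\left(-(1-\theta)^2nu^2/2\right)
\end{equation}
when $\X$ is countable and $f$ is 1-Lipschitz for the normalized Hamming metric. Together with Samson's inequality~\cite{samson}, it gives
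\begin{equation}
\label{eq:conv}
\pr{|f(X)-\E f(X)|>u}\le2\exp\left(-(1-\sqrt\theta)^2u^2/2\right)
\end{equation}
when $\X=[0,1]$ and $f$ is \emph{convex} and 1-Lipschitz for the Euclidean metric. Kontorovich and Weiss~\cite{kontweiss} later extended (\ref{eq:ham}) to chains that contract only after several steps, and Paulin~\cite{paulin} made the constant linear in the mixing time.

Convexity cannot be dropped from (\ref{eq:conv}) in general, even for independent bits. The usual tool for handling all Lipschitz functions is a transportation inequality. A probability measure $\rho$ on a Polish metric space \emph{satisfies $T_2(c)$} if
\[
W_2(\nu,\rho)^2\le c\,D(\nu\Vert\rho)\qquad\text{for every probability measure }\nu,
\]
where $W_2$ is the quadratic Wasserstein distance and $D$ is the relative entropy. Talagrand~\cite{talagrand} showed that the standard Gaussian measure satisfies $T_2(2)$, and that $T_2(c)$ passes to products with the $\ell_2$ metric. By Bobkov and G\"otze~\cite{bobgot}, $T_2(c)$ implies the tail bound $2e^{-u^2/c}$ for every 1-Lipschitz function.

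For dependent sequences, Djellout, Guillin and Wu~\cite{dgw} obtain $T_2$ when the one-step conditional laws satisfy $T_2$ and depend contractively on the past in $W_2$; see also Hu~\cite{hu} for transportation inequalities for hidden Markov chains. The first condition excludes a nondegenerate finite-state hidden chain, and the second, if imposed on the observations, is an additional smallness assumption. Chen, Chewi and Niles-Weed~\cite{ccn} treat general mixtures in terms of the $\chi^2$ divergences between components, which for a hidden Markov process typically grow exponentially in $n$.

In this paper we show that \emph{any} contraction $\theta<1$, with \emph{any} uniform overlap of the emission laws, lets a hidden Markov process inherit $T_2$ from its emissions, uniformly in $n$. The right side of (\ref{eq:kont}) cannot be lowered in terms of the $\theta_k$ alone, since a two-state chain observed without noise attains it. What we improve is the order in the perturbation. The proof of (\ref{eq:kont}) propagates the total variation distance between two laws of the hidden state. We propagate their \emph{squared} Hellinger distance, at the same exponential rate $\theta^{j-i}$.

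The method also applies under the hypotheses of (\ref{eq:ham}) alone, where it gives Gaussian concentration for a class of functions containing those of both (\ref{eq:ham}) and (\ref{eq:conv}). On those two subclasses the earlier constants, polynomial in $1/(1-\theta)$, are better than ours. We show that for our inequalities no polynomial constant is possible.

\section{Quadratic bounds for hidden Markov processes}
\subsection{Definition of the process}
Let the hidden state space $\hat\X$ be countable, and let the observed state space $(\X,d)$ be Polish. The \textbf{underlying} process $(\hat X_i)_{1\le i\le n}$ is a Markov chain on $\hat\X$ with law $\mu$, arbitrary initial distribution $p_0$, and kernels $p_k(\cdot\gn\cdot)$. Given $\hat X=x$, the \textbf{hidden Markov} process $X$ has law
\[
Q_x=q_1(\cdot\gn x_1)\otimes\cdots\otimes q_n(\cdot\gn x_n).
\]
For a measure $\lambda$ on $\hat\X^n$ put $\lambda Q=\sum_x\lambda(x)Q_x$, so that $X$ has law $\rho=\mu Q$. The metric on $\X^n$ is $(\sum_jd(y_j,y_j')^2)^{1/2}$. Throughout, we assume that
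\begin{equation}
\label{eq:theta}
\theta_k:=\sup_{a,b\in\hat\X}\TV{p_k(\cdot\gn a)-p_k(\cdot\gn b)}\le\theta<1,\qquad1\le k<n.
\end{equation}
Increasing $\theta$ if necessary, we take $\theta\ge1/2$, and we set
\[
\eps=1-\theta,\qquad L=\log_2(1/\eps)\ge1,\qquad K=\exp(CL^2),
\]
where $C$ is a sufficiently large absolute constant.

\subsection{Statement of results}
For distributions $\pi,\pi'$ on $\hat\X$, write $H^2(\pi,\pi')=\sum_a(\sqrt{\pi(a)}-\sqrt{\pi'(a)})^2$. Let $\rho_i^\pi$ be the law of $X_i^n$ when the underlying chain is started at time $i$ from $\pi$.

\begin{thm}
\label{thm:main}
Assume (\ref{eq:theta}). Suppose that every $q_k(\cdot\gn a)$ satisfies $T_2(c)$, and that $\TV{q_k(\cdot\gn a)-q_k(\cdot\gn b)}\le\kappa<1$ for all $k,a,b$.
\begin{enumerate}
\item[(a)] For all $i,\pi,\pi'$ there is a coupling $(X,X')$ of $\rho_i^\pi$ and $\rho_i^{\pi'}$ such that
\[
\E\,d(X_j,X_j')^2\le\frac{Kc}{(1-\kappa)^2}\,(j-i+1)^{17L}\,\theta^{j-i}\,H^2(\pi,\pi'),\qquad i\le j\le n.
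\]
\item[(b)] The measure $\rho$ satisfies $T_2(Kc/(1-\kappa)^2)$. Hence every 1-Lipschitz $f:\X^n\to\R$ obeys
\[
\pr{|f(X)-\E f(X)|>u}\le2\exp\left(-\frac{(1-\kappa)^2u^2}{Kc}\right),\qquad u>0.
\]
\end{enumerate}
\end{thm}

\begin{rem}
If $\pi,\pi'$ are the laws of $\hat X_i$ given $X_1^i=(y,w)$ and given $X_1^i=(y,w')$, then (a) couples the two futures compared in $\bar\eta_{ij}$. The hypotheses hold when $X_k$ is a uniformly bounded function of $\hat X_k$ plus independent $N(0,\sigma^2I)$ noise, for any $\sigma>0$ and in any dimension. They also hold when $\X=[0,1]$ and the emission densities have a common positive lower bound, since such laws are Lipschitz images of a Gaussian. In that case (b) removes convexity from (\ref{eq:conv}).
\end{rem}

Our second result assumes nothing about the emission laws. For $1\le j\le n$ let $I_j=\{j,j+1\}\cap\{1,\ldots,n\}$, let $X_{-I_j}$ denote the coordinates outside $I_j$, and put
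\[
\nabla_jf(x)=\sup\{f(x)-f(x'):x'\text{ agrees with }x\text{ outside }I_j\}.
\]

\begin{thm}
\label{thm:pairs}
Assume (\ref{eq:theta}), and let $\X$ be countable.
\begin{enumerate}
\item[(a)] Every $f\in L^2(\rho)$ satisfies $\Var f(X)\le K\sum_{j=1}^n\E\Var(f(X)\gn X_{-I_j})$.
\item[(b)] If $\sum_j\nabla_jf(x)^2\le v$ for all $x\in\X^n$, then
\[
\pr{|f(X)-\E f(X)|>u}\le2\exp\left(-\frac{u^2}{Kv}\right),\qquad u>0.
\]
\end{enumerate}
\end{thm}

The functions in (\ref{eq:ham}) satisfy the condition in (b) with $v=4/n$. Those in (\ref{eq:conv}) satisfy it with $v=4$, by the subgradient inequality. So does every continuously differentiable 1-Lipschitz function on $[0,1]^n$ that is merely convex in each adjacent pair of variables. (For continuous $f$ on $[0,1]^n$, round the observations to a grid and pass to the limit.)

\begin{thm}
\label{thm:sharp}
There are absolute constants $c_0,L_0>0$ such that, for $L\ge L_0$, the $T_2$ inequality of Theorem~\ref{thm:main}(b) and each part of Theorem~\ref{thm:pairs} become false if $K$ is replaced by $\exp(c_0L^2)$. If $I_j$ is replaced by $\{j\}$, then already for $\theta=1/2$ neither part of Theorem~\ref{thm:pairs} holds with a constant independent of $n$.
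\end{thm}

\subsection{Notational conventions}
The norm $\TV{\cdot}$ is half the $L^1$ norm, and $\wedge$ denotes the minimum of two measures. We write $d_H$ for the unnormalized Hamming distance, $\E[\xi;F]=\E[\xi\mathbf 1_F]$, and $\Ent\xi=\E\xi\log\xi-\E\xi\log\E\xi$.

The absolute constant $C$ in $K$ may increase from line to line. Since $t^{20L}e^{-\eps t/8}\le(160L/\eps)^{20L}$, we have
\begin{equation}
\label{eq:sum}
\sum_{t\ge1}t^{20L}e^{-\eps t/4}\le K.
\end{equation}

We couple finite measures of equal mass on $\X^n$. The \textbf{$j$th cost} of a coupling is the integral of $d(y_j,y_j')^2$, and its \textbf{cost} is the sum of these over $j$. When couplings are added, costs add. When they are composed by the gluing lemma, square roots of costs are subadditive, both for each $j$ and in total.

\subsection{Two lemmas on Markov paths}
Behind (\ref{eq:kont}) lies the fact that two copies of a contracting chain can be made to coalesce. We will show that one copy can also be \emph{deformed} into the other, two coordinates at a time, through paths that are not too unlikely. Using bisection to keep the number of unlikely steps logarithmic is an idea from the study of the East model~\cite{aldous,cdg}. There, a single event erases all memory. Condition (\ref{eq:theta}) only lets us merge states two at a time, and the following graph records such mergers.

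Its vertices lie in levels $\calV_t$, $t\in\mathbb Z$. For $t\le0$ the level $\calV_t$ has one vertex, which is the parent of every vertex of $\calV_{t+1}$. Let $\calV_1=\{\alpha_1,\beta_1\}$. For $t\ge1$, the vertices of $\calV_{t+1}$ are the subsets of $\calV_t$ with one or two elements, and their parents are their elements. Any $u,v\in\calV_t$ have a common child $u\vee v$: we take $\{u,v\}$ if $t\ge1$, and a fixed vertex of $\calV_{t+1}$ otherwise.

A \textbf{route} of height $t$ is a sequence $U=(U_s)_{s\le t}$ in which $U_s\in\calV_s$ is a parent of $U_{s+1}$. Its \textbf{weight} is the number of its vertices that have two parents. We write $U^s$ for its truncation at height $s$, and denote concatenation by juxtaposition. A \textbf{move} replaces a route by one with the same last vertex, altering at most two consecutive levels. A move remains a move when the same vertices are appended to both routes.

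\begin{lem}
\label{lem:routes}
Let $k\ge0$ and $\ell_k=6\cdot2^k-4$. Let $U,V$ be routes of height $t$ and weight at most $w$ that agree up to level $t-\ell_k$. Then there are vertices $u,v,z$ such that $Uuz$ and $Vvz$ are routes joined by at most $5\cdot3^k-4$ moves, with all routes involved having weight at most $w+6k+2$.
\end{lem}

\begin{proof}
For $k=0$, take $u=v=U_t\vee V_t$ and $z=u\vee u$; one move suffices.

Assume the claim for $k$, and write $\leadsto$ for a sequence of moves that it provides. Let $U,V$ agree up to level $t-\ell_{k+1}$, where $\ell_{k+1}=2\ell_k+4$. Put $s=t-4$ and $m=s-\ell_k$. The claim applies to $U^m,V^m$ and gives $U^mu_0z_0\leadsto V^mv_0z_0$. Extend these routes to height $s$ by iterating $z\mapsto z\vee z$, which adds no weight. We obtain routes $\tilde U\leadsto\tilde V$, of weight at most $w+2$ and with the same last vertex.

The routes $U^s,\tilde U$ agree up to level $m$, as do $V^s,\tilde V$. Two more applications of the claim give
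\[
U^se_1x\leadsto\tilde Ue_2x,\qquad V^se_1'x'\leadsto\tilde Ve_2'x',\qquad x,x'\in\calV_{s+2}.
\]
Define
\[
y=x\vee x',\qquad e_3=x\vee U_{s+2},\qquad e_4=e_3\vee y,\qquad u=e_4\vee U_t.
\]
Define $e_3',e_4',v$ in the same way from $x'$ and $V$, and put $z=u\vee v$. With $\to$ denoting one move,
\[
Uuz\to U^{s+2}e_3e_4uz\to U^se_1xe_3e_4uz\leadsto\tilde Ue_2xe_3e_4uz\to\tilde Ue_2xye_4uz.
\]
Symmetrically, $Vvz$ is joined to $\tilde Ve_2'x'ye_4'vz$. The two ends are connected by
\[
\tilde Ue_2xye_4uz\to\tilde Ue_2'x'ye_4uz\to\tilde Ue_2'x'ye_4'vz\leadsto\tilde Ve_2'x'ye_4'vz.
\]
We have used at most $3(5\cdot3^k-4)+8=5\cdot3^{k+1}-4$ moves. The weights are at most $(w+2)+(6k+2)+4$ in the two outer inductive stretches, at most $w+(6k+2)+6$ in the middle one, and at most $w+8$ elsewhere. None exceeds $w+6(k+1)+2$.
\end{proof}

Now consider any Markov chain on a countable set $\Omega$ whose kernels $p_k$ satisfy (\ref{eq:theta}). Let $\mu_a$ be its law on $\Omega^n$ when started from $a$.

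\begin{lem}
\label{lem:coupling}
For $a,b\in\Omega$ one can construct on one probability space paths $A\sim\mu_a$ and $B\sim\mu_b$, a random integer $\tau\ge2$, and for each $t\ge2$ random paths $Z^{t,0}=A,Z^{t,1},\ldots,Z^{t,N_t}=B$ in $\Omega^n$, with $N_t<5t^2$ nonrandom, such that:
\begin{enumerate}
\item[(i)] $\pr{A_j^n\ne B_j^n}\le\theta_1\cdots\theta_{j-1}$ and $\pr{\tau=t}\le4t\theta^t$;
\item[(ii)] on $\{\tau=t\}$, the paths $Z^{t,l-1}$ and $Z^{t,l}$ agree outside $I_j$, for some nonrandom $j=j(t,l)<t$;
\item[(iii)] $\pr{\tau=t,\ Z^{t,l}=x}\le t^{8L}(\mu_a+\mu_b)(x)$ for all $x\in\Omega^n$;
\item[(iv)] for $t<n$, given $\tau=t$ and $A_1^{t+1}$, the rest of $A$ evolves by the kernels $p_k$.
\end{enumerate}
\end{lem}

The first bound in (i) already yields (\ref{eq:kont}) in our setting, by using the same emissions wherever the hidden paths agree. The deformation is what the lemma adds.

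\begin{proof}
For $s\ge n$, let $p_s$ send every state to one fixed state, so that $\theta_s=0$. Let $g_s(\cdot\gn x,y)$ be $p_s(\cdot\gn x)\wedge p_s(\cdot\gn y)$, normalized to have mass one. Then
\begin{equation}
\label{eq:g}
(1-\theta_s)\,g_s(\cdot\gn x,y)\le p_s(\cdot\gn x)\wedge p_s(\cdot\gn y),\qquad g_s(\cdot\gn x,x)=p_s(\cdot\gn x).
\end{equation}
Setting $\alpha_{s+1}=\{\alpha_s\}$ and $\beta_{s+1}=\{\beta_s\}$ defines two infinite routes $\alpha,\beta$ of weight zero, which agree up to level 0. For each $t\ge2$, apply Lemma~\ref{lem:routes} to $\alpha^{t-2},\beta^{t-2}$ with $k=\lfloor\log_2t\rfloor$; note that $\ell_k\ge t-2$. We get a list of routes with a common last vertex $z_t\in\calV_t$, linked by at most $5t^2-4$ moves, and of weight at most $6k+2\le8\log_2t$.

We assign random states $\xi(v)\in\Omega$ to the vertices of positive level, one level at a time. Write $A_s=\xi(\alpha_s)$ and $B_s=\xi(\beta_s)$, and start with $A_1=a$, $B_1=b$. To pass from level $s$ to level $s+1$, give each vertex $\{u,v\}\ne\alpha_{s+1},\beta_{s+1}$ an independent state drawn from $g_s(\cdot\gn\xi(u),\xi(v))$. Then toss a fresh coin, numbered $s$, with heads probability $1-\theta_s$, and proceed as follows.
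\begin{itemize}
\item If no earlier coin showed heads, let $g=g_s(\cdot\gn A_s,B_s)$. On heads, draw $A_{s+1}=B_{s+1}$ from $g$. On tails, draw $A_{s+1}$ from $(p_s(\cdot\gn A_s)-(1-\theta_s)g)/\theta_s$, and $B_{s+1}$ from the analogous law.
\item If exactly one earlier coin showed heads, then $s\ge2$ and $A_s=B_s$. Draw $A_{s+1}$ by the same rule but with $g=g_s(\cdot\gn A_s,\xi(z_s))$, and put $B_{s+1}=A_{s+1}$.
\item Otherwise, draw $A_{s+1}=B_{s+1}$ from $p_s(\cdot\gn A_s)$.
\end{itemize}
Let $\calF_s$ be generated by the states up to level $s$ and the coins numbered below $s$. Given $\calF_s$, the state of a child $v$ of $u\in\calV_s$ has law $p_s(\cdot\gn\xi(u))$ if $v$ has one parent. By (\ref{eq:g}), its law is at most $\eps^{-1}p_s(\cdot\gn\xi(u))$ if $v$ has two. In particular, $A$ and $B$ are copies of the chain.

Let $\tau$ be the number of the second coin showing heads. The paths $A,B$ coincide after the first head, and $\pr{\tau=t}\le(t-1)\theta^{t-2}\le4t\theta^t$. This proves (i), and (iv) holds because $\{\tau=t\}\in\calF_{t+1}$.

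To each route $R$ in the list for $t$, associate the path
\[
(\xi(R_1),\ldots,\xi(R_t),A_{t+1},A_{t+2},\ldots).
\]
Place $A$ before this list of paths and $B$ after it, and keep only the first $n$ coordinates. These are the $Z^{t,l}$. On $\{\tau=t\}$, the first and last steps of the list alter only the coordinates $t-1,t$, and every other step comes from a move. This proves (ii).

Finally, (\ref{eq:g}) gives
\[
\pr{\tau=t,\ A_{t+1}=y\gn\calF_t}\le(1-\theta_t)\,g_t(y\gn A_t,\xi(z_t))\le p_t(y\gn\xi(z_t)).
\]
Multiplying the conditional probabilities along the path associated with $R$, we find that its law on $\{\tau=t\}$ is at most $\eps^{-8\log_2t}\mu_{\xi(R_1)}=t^{8L}\mu_{\xi(R_1)}$. This proves (iii), which is trivial for $A$ and $B$ themselves.
\end{proof}

\subsection{Proof of main result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c'=c/(1-\kappa)^2$. In (a) we may take $i=1$.

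\emph{Step 1: transport along one deformation.} Let $r\ge0$ and $h>0$, and let $x,x'\in\hat\X^n$ agree outside $I_j$. Let $M$ be the product measure whose factors are the normalized minima of the corresponding factors of $Q_x$ and $Q_{x'}$. It has the same factors as $Q_x$ outside $I_j$, and $M\le(1-\kappa)^{-2}Q_x$. Bounding relative entropy by the $\chi^2$ divergence,
\[
D\left(\frac{rQ_x+hM}{r+h}\,\Big\Vert\,Q_x\right)\le\frac{h^2}{(r+h)^2(1-\kappa)^2}.
\]
Apply $T_2(c)$ to the product of the factors in $I_j$. It yields a coupling of $(r+h)Q_x$ with $rQ_x+hM$ that moves only the coordinates in $I_j$ and costs at most $c'h^2/(r+h)$. The same holds for $x'$.

Now let $x^0,\ldots,x^N$ be paths in which each consecutive pair agrees outside some $I_j$ with $j<t$. Compose $2N$ of these couplings, each time leaving the remaining mass in place. The result couples
\begin{equation}
\label{eq:chain}
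hQ_{x^0}+r\sum_{l=0}^NQ_{x^l}\quad\text{with}\quad hQ_{x^N}+r\sum_{l=0}^NQ_{x^l}\quad\text{at cost at most}\quad\frac{4N^2c'h^2}{r+h},
\end{equation}
and moves no coordinate beyond $t$.

\emph{Step 2: two initial states.} Fix $a,b\in\hat\X$ and put $r_t=1/(5t^{8L+4})$. For each outcome in Lemma~\ref{lem:coupling}, apply (\ref{eq:chain}) to the paths $Z^{\tau,l}$, with $rr_\tau$ in place of $r$. Averaging over the countably many outcomes couples $(h\mu_a+\Lambda)Q$ with $(h\mu_b+\Lambda)Q$, where by (iii)
\[
\Lambda=r\sum_{t\ge2}r_t\sum_{l=0}^{N_t}\pr{\tau=t,\ Z^{t,l}\in\cdot}\le r\sum_{t\ge2}t^{-2}(\mu_a+\mu_b)\le r(\mu_a+\mu_b).
\]
Adding mass that does not move, we obtain a coupling of $((r+h)\mu_a+r\mu_b)Q$ with $(r\mu_a+(r+h)\mu_b)Q$. Its $j$th cost is at most
\begin{equation}
\label{eq:two}
\sum_{t\ge j}4t\theta^t\cdot\frac{100t^4c'h^2}{r_t(r+h)}\le\frac{2000\,c'h^2}{r+h}\sum_{t\ge j}t^{17L}\theta^t\le\gamma_j^2\,\frac{h^2}{r+h},
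\end{equation}
where $\gamma_j^2=Kc'j^{17L}\theta^{j-1}$. In the last step we wrote $t=j-1+s\le js$ and used (\ref{eq:sum}).

\emph{Step 3: two initial laws.} We may assume $\pi\ne\pi'$. Where they differ, put $e=|\pi-\pi'|$ and $\phi=e/\max(\pi,\pi')\in(0,1]$. For $a$ with $\pi(a)>\pi'(a)$ and $b$ with $\pi(b)<\pi'(b)$, define $h_{ab}>0$ and $r_{ab}\ge0$ by
\[
h_{ab}=\frac{e(a)e(b)}{\TV{\pi-\pi'}},\qquad\frac{h_{ab}}{r_{ab}+h_{ab}}=\max(\phi(a),\phi(b)).
\]
Then $\sum_bh_{ab}=e(a)$ and $\sum_b(r_{ab}+h_{ab})\le\pi(a)$. Likewise $\sum_ah_{ab}=e(b)$ and $\sum_a(r_{ab}+h_{ab})\le\pi'(b)$. Therefore
\[
\pi-\sum_{a,b}\bigl((r_{ab}+h_{ab})\delta_a+r_{ab}\delta_b\bigr)=\pi'-\sum_{a,b}\bigl(r_{ab}\delta_a+(r_{ab}+h_{ab})\delta_b\bigr)\ge0.
\]
Add up the couplings of Step 2, and couple this common remainder identically. Part (a) follows from (\ref{eq:two}) and
\[
\sum_{a,b}\frac{h_{ab}^2}{r_{ab}+h_{ab}}\le\sum_{a,b}h_{ab}(\phi(a)+\phi(b))=\sum_{\{\pi\ne\pi'\}}\frac{(\pi-\pi')^2}{\max(\pi,\pi')}\le4H^2(\pi,\pi').
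\]

\emph{Step 4: the transportation inequality.} We use the chain rule for entropy, as in~\cite{marton,talagrand}. Let $D=D(\nu\Vert\rho)<\infty$, and reweight the law of $(\hat X,X)$ by $(d\nu/d\rho)(X)$. Under the new law $X\sim\nu$; let $\hat\nu$ be the law of $\hat X$, and $\nu_x$ that of $X$ given $\hat X=x$. Then
\[
D=D(\hat\nu\Vert\mu)+\sum_x\hat\nu(x)D(\nu_x\Vert Q_x).
\]
Each $Q_x$ satisfies $T_2(c)$, so $W_2(\nu,\hat\nu Q)^2\le cD$.

Let $\lambda_i$ be the law on $\hat\X^n$ that follows $\hat\nu$ for the first $i$ coordinates and the kernels $p_k$ afterwards, so that $\lambda_0=\mu$ and $\lambda_n=\hat\nu$. To couple $\lambda_{i-1}Q$ with $\lambda_iQ$, draw common hidden states $x_1^{i-1}$ and common observations up to time $i-1$. Then use Step 3 from time $i$, with $\pi=\hat\nu(\cdot\gn x_1^{i-1})$ and $\pi'=p_{i-1}(\cdot\gn x_{i-1})$ (read $p_0$ if $i=1$). Let $D_i$ be the $\hat\nu$-average of $D(\pi\Vert\pi')$, so that $\sum_iD_i=D(\hat\nu\Vert\mu)\le D$. Since $H^2(\pi,\pi')\le D(\pi\Vert\pi')$, the $j$th cost is at most $4\gamma_{j-i+1}^2D_i$ for $j\ge i$, and it is zero for $j<i$. Composing these $n$ couplings and applying Young's convolution inequality and (\ref{eq:sum}),
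\[
W_2(\hat\nu Q,\rho)^2\le4\sum_j\Bigl(\sum_{i\le j}\gamma_{j-i+1}\sqrt{D_i}\Bigr)^2\le4\Bigl(\sum_{k\ge1}\gamma_k\Bigr)^2D\le Kc'D.
\]
The triangle inequality for $W_2$ completes the proof of (b).
\end{proof}

\subsection{Proof for arbitrary emissions}
For countable $\X$, the pairs $Y_i=(\hat X_i,X_i)$ form a Markov chain on a countable set $\Omega$, with the same contraction coefficients $\theta_k$. Regarding $f$ as a function of $Y$ does not change $\nabla_jf$, and $\E\Var(f\gn Y_{-I_j})\le\E\Var(f\gn X_{-I_j})$. It is thus enough to prove Theorem~\ref{thm:pairs} for $Y$. We start with an entropy inequality for functions with small increments, of the kind introduced by Bobkov and Ledoux~\cite{bobled}.

\begin{lem}
\label{lem:ent}
Let $\delta=\eps/8$, and let $G:\Omega^n\to\R$ be $\delta$-Lipschitz for $d_H$. Put $G_j=G-\E[G\gn Y_{-I_j}]$. Then
\[
\Ent e^G\le K\sum_{j=1}^n\E[G_j^2e^G].
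\]
\end{lem}

\begin{proof}
Let $\zeta(a)=\int e^G\,d\mu_a$. We first show by induction on $n$ that
\begin{equation}
\label{eq:harnack}
\zeta(a)\le2\zeta(b)\qquad\text{for all }a,b\in\Omega.
\end{equation}
This is clear for $n=1$. For $n>1$, let $\zeta_a(y)$ be the mean of $e^{G(a,Y_2^n)}$ for the chain started at time 2 from $y$. By induction $\sup\zeta_a-\inf\zeta_a\le\inf\zeta_a$, so (\ref{eq:theta}) gives
\[
\zeta(a)=\sum_yp_1(y\gn a)\zeta_a(y)\le(1+\theta)\sum_yp_1(y\gn b)\zeta_a(y)\le(2-\eps)e^\delta\zeta(b)\le2\zeta(b).
\]

Take $a,b$ in the support of $Y_1$ and apply Lemma~\ref{lem:coupling}. We claim that
\begin{equation}
\label{eq:tilt}
\E[e^{G(A)};\tau=t]\le2e^{\delta t}\,\pr{\tau=t}\,\E e^G.
\end{equation}
For $t\ge n$ this follows from the Lipschitz condition. For $t<n$, consider the mean of $e^G$ as a function of the first $t+1$ states. Changing the first $t$ states alters it by a factor of at most $e^{\delta t}$. By (\ref{eq:harnack}) for the chain started at time $t+1$, changing the last one alters it by a factor of at most 2. So this mean never exceeds $2e^{\delta t}\E e^G$, and (iv) gives (\ref{eq:tilt}).

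On $\{\tau=t\}$, all the $Z^{t,l}$ agree after time $t$, so their $G$-values differ by at most $\delta t$. By (iii) they almost surely lie in the support of $Y$. Hence, by (ii),
\[
|e^{G(A)}-e^{G(B)}|\le e^{\delta t}e^{G(A)}\sum_{l=1}^{N_t}\bigl(|G_{j(t,l)}(Z^{t,l-1})|+|G_{j(t,l)}(Z^{t,l})|\bigr).
\]
Put $S_t(a,b)=\sum_{j\le\min(t,n)}\int G_j^2e^G\,d(\mu_a+\mu_b)$. For each of these at most $10t^2$ terms, Cauchy--Schwarz, (\ref{eq:tilt}) and (iii) give
\[
\E[e^{G(A)}|G_j(Z)|;\tau=t]\le\bigl(2e^{\delta t}\pr{\tau=t}\E e^G\bigr)^{1/2}\bigl(e^{\delta t}t^{8L}S_t(a,b)\bigr)^{1/2}.
\]
Since $\pr{\tau=t}\le4te^{-\eps t}$, we conclude that
\[
|\zeta(a)-\zeta(b)|\le(\E e^G)^{1/2}\sum_tw_tS_t(a,b)^{1/2},\qquad w_t=30\,t^{4L+3}e^{-\eps t/4}.
\]
Square this, apply Cauchy--Schwarz, and average over independent $a,b$ distributed as $Y_1$. As $\Ent\xi\le\Var\xi/\E\xi$, we get
\[
\Ent\E[e^G\gn Y_1]\le\Bigl(\sum_sw_s\Bigr)\sum_tw_t\sum_{j\le\min(t,n)}\E[G_j^2e^G].
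\]
Apply this to the chain $Y_i^n$ conditioned on $Y_1^{i-1}$. The functions $G_j$, $j\ge i$, are unchanged, and the inner sum now runs over $i\le j\le\min(i+t-1,n)$. Summing over $i$,
\[
\Ent e^G=\sum_i\E\Ent\bigl(\E[e^G\gn Y_1^i]\bigm|Y_1^{i-1}\bigr)\le\Bigl(\sum_sw_s\Bigr)\Bigl(\sum_ttw_t\Bigr)\sum_j\E[G_j^2e^G].
\]
By (\ref{eq:sum}), the constant is at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
For bounded $f$, part (a) follows by taking $G=sf$ in Lemma~\ref{lem:ent} and letting $s\to0$. Truncation does not increase conditional variances, so the general case follows.

For (b) we use the entropy method with one-sided differences~\cite{blm,maurer}. We first regularize $f$ by a sup-convolution, a device used with restricted entropy inequalities in~\cite{grs}.

If $d_H(x,y)=m\ge1$, then some $j$ with $x_j\ne y_j$ has $\nabla_jf(x)\le\sqrt{v/m}$. Replacing $x_j$ by $y_j$ and iterating gives $f(x)-f(y)\le\sum_{k\le m}\sqrt{v/k}\le2\sqrt{vm}$. For $\lambda>0$, the function
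\[
G(x)=\sup_y\{\lambda f(y)-\delta d_H(x,y)\}
\]
is therefore finite and $\delta$-Lipschitz, with
\begin{equation}
\label{eq:close}
0\le G-\lambda f\le\sup_{m\ge0}(2\lambda\sqrt{vm}-\delta m)\le\lambda^2v/\delta.
\end{equation}
Fix $x$, and let $y$ attain the supremum to within $\gamma>0$. If $x'$ agrees with $x$ outside $I_j$, let $y'$ equal $x'$ on $I_j$ and $y$ elsewhere. Then $d_H(x',y')\le d_H(x,y)$, so $G(x)-G(x')\le\gamma+\lambda\nabla_jf(y)$. The same $y$ serves for all $j$, so letting $\gamma\to0$ gives $\sum_j\nabla_jG(x)^2\le\lambda^2v$.

Let $Y'$ be a conditionally independent copy of $Y$ given $Y_{-I_j}$. For $|s|\le1$, Jensen's inequality and exchangeability give
\[
\E[G_j^2e^{sG}]\le\E\bigl[(G(Y)-G(Y'))_+^2(e^{sG(Y)}+e^{sG(Y')})\bigr]\le(1+e^{2\delta})\,\E[(\nabla_jG)^2e^{sG}].
\]
Lemma~\ref{lem:ent} now yields $\Ent e^{sG}\le Ks^2\lambda^2v\,\E e^{sG}$. This says that $s^{-1}\log\E e^{\pm sG}$ has derivative at most $K\lambda^2v$ on $(0,1]$. Hence $\log\E e^{\pm(G-\E G)}\le K\lambda^2v$, and by (\ref{eq:close}),
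\[
\log\E e^{\pm\lambda(f-\E f)}\le(K+1/\delta)\lambda^2v\qquad\text{for all }\lambda>0.
\]
Chernoff's bound gives (b).
\end{proof}

\section{Discussion}
Neither $\theta<1$ nor $\kappa<1$ can be omitted from Theorem~\ref{thm:main}. If the hidden state is one fair bit that never changes, observed in Gaussian noise, then the 1-Lipschitz function $n^{-1/2}\sum_iX_i$ has variance at least $n/4$. If a fair bit is observed exactly, the emission laws are point masses and satisfy $T_2(0)$, while the law of the bit satisfies no $T_2$ inequality.

The size of $K$ and the use of pairs might look like artifacts of Lemma~\ref{lem:routes}. The examples below show that both are needed. We rely on the following result of Chung, Diaconis and Graham~\cite{cdg} about the East model. \emph{Let site $0$ be permanently occupied and sites $1,2,\ldots$ initially empty, and allow site $i$ to be filled or emptied whenever site $i-1$ is occupied. If at most $m$ positive sites are occupied at any one time, then no site $i\ge2^m$ is ever occupied.}

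\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $k=\lfloor L/4\rfloor$ be large, and put $n=4^k$ and $r=2^k$, so that $\eps\le n^{-2}$. Let $\hat X_1$ be uniform on $\{0,1\}$. For $s\ge2$, let $\hat X_s=s$ with probability $\eps$ (a \emph{renewal}), and $\hat X_s=\hat X_{s-1}$ otherwise. This chain on $\{0,\ldots,n\}$ satisfies (\ref{eq:theta}). Call a path \emph{good} if it has positive probability and fewer than $k$ renewals, and \emph{bad} otherwise. Then
\[
\pr{\hat X\text{ is bad}}\le(n\eps)^k\le4^{-k^2}.
\]
Let $\calA$ consist of the paths reachable from $(0,\ldots,0)$ through good paths, by jumps of Hamming length at most $r$.

We claim that every path in $\calA$ starts with 0. Count $n+1$ as a renewal of every path. Two good paths that differ at time $s$ keep differing until their next common renewal. If they are within distance $r$, they thus have a common renewal in $(s,s+r]$. Cut $\{1,\ldots,n\}$ into blocks of length $r$, numbered $1,\ldots,2^k$ from the right, and let $\{n+1\}$ be block 0. Call a block occupied if it contains a renewal. A jump can change the status of block $i$ only if block $i-1$ is occupied both before and after it. Performing the removals first and the insertions second, we obtain East moves with at most $k-1$ occupied positive sites. So no block numbered $2^{k-1}$ or more is ever occupied. Changing the first state would require a renewal in block $2^k$ or $2^k-1$, and the claim follows. Consequently
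\[
1/4\le\theta^n/2\le\mu(\calA)\le1/2.
\]

\emph{Theorem~\ref{thm:main}(b).} Let $X_s=e_{\hat X_s}+\xi_s$, where $e_0,\ldots,e_n$ is an orthonormal basis of $\R^{n+1}$ and the $\xi_s$ are independent standard Gaussians. We may take $c=2$ and $\kappa=3/5$. Put $f(y)=\mathbb P\{\hat X\in\calA\gn X=y\}$, and let $\hat X'$ be a conditionally independent copy of $\hat X$ given $X$. Identifying measures with their densities,
\[
\mathbb P\{\hat X=x,\hat X'=x'\}=\int\frac{\mu(x)Q_x\,\mu(x')Q_{x'}}{\rho}\le\int\sqrt{\mu(x)Q_x\,\mu(x')Q_{x'}}=\sqrt{\mu(x)\mu(x')}\,e^{-d_H(x,x')/4}.
\]
Also $\sum_x\sqrt{\mu(x)}=\sqrt2(\sqrt\theta+\sqrt\eps)^{n-1}\le\sqrt2\,e$. If $\hat X\in\calA$ and $\hat X'\notin\calA$, then $\hat X'$ is bad or $d_H(\hat X,\hat X')>r$. For large $k$, therefore,
\[
\E[f(1-f)]=\mathbb P\{\hat X\in\calA,\hat X'\notin\calA\}\le4^{-k^2}+2e^2e^{-r/4}\le2\cdot4^{-k^2},
\]
and $\Var f=\mu(\calA)(1-\mu(\calA))-\E[f(1-f)]\ge1/8$. The Euclidean gradient of $f$ is the conditional covariance of $\mathbf 1_{\calA}(\hat X)$ and $(e_{\hat X_s})_{s\le n}$ given $X$, so $|\operatorname{grad}f|^2\le2nf(1-f)$. Now $T_2(c_1)$ implies $\Var f\le(c_1/2)\E|\operatorname{grad}f|^2$~\cite{otto}, which forces $c_1\ge4^{k^2}/(16n)$.

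\emph{Theorem~\ref{thm:pairs}(a).} Take $X=\hat X$ and $f=\mathbf 1_{\calA}$. Resampling $I_j$ can lead out of $\calA$ only to a bad path, so $\E\Var(f\gn X_{-I_j})\le4^{-k^2}$. The constant must be at least $3\cdot4^{k^2}/(16n)$.

\emph{Theorem~\ref{thm:pairs}(b).} Let $X$ be the concatenation of $m=2^{k^2}$ independent copies of $\hat X$, which is again a chain satisfying (\ref{eq:theta}). For any sequence of $m$ segments of length $n$, let $J$ count the bad segments, and let $\Phi$ count those that are bad or in $\calA$. Put
\begin{equation}
\label{eq:psi}
\Psi=(\Phi-\lfloor\E\Phi\rfloor)_++J,\qquad f=\sqrt\Psi.
\end{equation}
If $I_j$ meets only good segments, a change on $I_j$ decreases neither $J$ nor $\Phi$. So at most $(n+1)J\le(n+1)\Psi$ indices $j$ permit a decrease of $\Psi$. The decrease is at most 4, which gives $\nabla_jf\le4/\sqrt\Psi$ for these indices, and we may take $v=16(n+1)$. On the other hand, $\pr{J>0}\le2^{-k^2}$, and $\Phi$ is binomial with success probability in $[1/4,3/4]$. By the central limit theorem, the probabilities of $\{\Psi=0\}$ and $\{\Psi\ge\sqrt m\}$ are both bounded away from zero. Thus $\Var f$ is at least a constant times $\sqrt m$. The tail bound in (b) implies $\Var f\le2Kv$, so its constant must be at least of order $2^{k^2/2}/n$.

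Each of these three lower bounds exceeds $\exp(c_0L^2)$ for large $L$.

\emph{Single coordinates.} Let $X$ be simple random walk on $\mathbb Z/3\mathbb Z$, started uniformly, with arbitrary length $n$. Its contraction coefficients equal $1/2$. For any sequence $x$, let $J$ count the increments $x_{i+1}-x_i$ equal to 0, and let $\Phi$ count those different from $-1$. Changing an interior coordinate preserves the sum of its two increments modulo 3, and for nonzero increments this sum determines their contribution to $\Phi$. So the single-coordinate conditional variances of $\Phi(X)$ vanish except at the two ends, whereas $\Var\Phi(X)=(n-1)/4$. This disproves (a).

For (b), define $f$ by (\ref{eq:psi}) with the present $J$ and $\Phi$. Up to order, changing an interior coordinate with nonzero increments either preserves them or acts as
\[
(1,1)\to(0,-1),\qquad(1,-1)\to(0,0),\qquad(-1,-1)\to(0,1).
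\]
Neither $J$ nor $\Phi+J$ decreases, and hence neither does $\Psi$. When $\Psi\ge1$, at most $2J+2\le4\Psi$ coordinates therefore permit a decrease, again by at most 4. So $f$ satisfies the single-coordinate condition with $v=64$, while $\Var f(X)$ is at least of order $\sqrt n$.
\end{proof}

Our upper and lower bounds agree up to the absolute constant in the exponent, whose optimal value we have not determined.

\end{document}
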